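# The Limits of Memory-Bounded Dynamic Programming for Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-bounded planners for decentralized POMDPs keep only $K$ policy trees per level. Seuken and Zilberstein asked for a bound on their total error, like the bounds that belief sampling gives for a single agent. We determine how much value the memory bound itself can cost. With horizon $T$, rewards in $[0,1]$ and $N$ observations, the worst-case loss is $T-\log_N K$, up to $\varepsilon T+O(1)$, even when the numbers of states and actions depend only on $\varepsilon$. Thus nothing essentially better can be guaranteed than acting optimally until the complete tree fills the memory and blindly afterwards. For each $N$, one stationary problem attains this loss for all $T$ and $K$. We also show that with two states and any fixed horizon, near-optimal policies can require $\Theta(N^{T-2})$ trees, a constant fraction of the maximum. The dependence on $N$ disappears when the agents' sensors are conditionally independent.

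## 1 Introduction

A decentralized POMDP (DEC-POMDP) describes a team of agents that share a reward but see different observations. A policy for one agent is a tree with one branch for each observation history, so exact planning soon runs out of memory. Memory-Bounded Dynamic Programming (MBDP) avoids this by building every level of the policy from at most $K=maxTrees$ subtrees [Seuken and Zilberstein, 2007a]. Its improved version also backs up only $maxObs$ of the $N$ observations [Seuken and Zilberstein, 2007b]. Both work well in experiments.

The second paper analyzes the error caused by partial backups. It leaves open a *complete* error bound, one that also covers the selection of the $K$ trees. For a single agent, the argument of Pineau et al. [2003] provides such a bound. With $d$ states, keeping one tree for each of $K$ evenly spread beliefs loses $O_d(T^2K^{-1/(d-1)})$. For a fixed state space, polynomially many trees therefore suffice, however large $N$ is. Seuken and Zilberstein point out that this argument does not carry over to teams. It has remained possible that another argument, or a better way of selecting trees, would give a comparable guarantee.

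We show that no such guarantee exists, and we find the right one. An agent with $K$ trees per level can remember everything for $\log_N K$ steps. This gives the trivial bound $T-\log_N K$ on the loss. Our main result is that the trivial bound is essentially tight. For every $\varepsilon>0$ and every large $N$, there is a two-agent problem whose numbers of states and actions depend only on $\varepsilon$, and in which, for all $T$ and $K$,

$$\text{the optimal value is } T,\qquad\text{while $K$ trees per level earn at most } \log_N K+2+\varepsilon T .$$

The limit applies to the policies themselves. It holds for every algorithm and rests on no complexity assumption. Section 4 describes the problem and Section 5 proves the bound. Section 6 identifies correlated sensor noise as the source of the dependence on $N$. With independent sensors, observations can be merged into a number of classes that does not depend on $N$. With correlated sensors, even a two-state problem can forbid compression by more than a constant factor.

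## 2 Related Work

Finite-horizon DEC-POMDPs are NEXP-complete [Bernstein et al., 2002] and hard to approximate [Rabinovich et al., 2003]. These reductions use a state space that grows with the instance, so they are consistent with a bound of the single-agent kind. Successors of MBDP merge observations by value [Carlin and Zilberstein, 2008] or solve the point-based backup more efficiently [Kumar and Zilberstein, 2010]. Their guarantees concern the backup and not the choice of trees. Kao and Subramanian [2022] bound the loss of a compression of histories in terms of its accuracy, which leaves open whether small accurate compressions exist. Sinha et al. [2026] find locally optimal policies under a memory budget. For a single agent, Kutay et al. [2026] give upper and lower bounds on the cost of finite memory, and Chatterjee et al. [2022] show that finite memory is $\varepsilon$-optimal for long-run average reward.

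The closest results come from other fields. Feige and Shamir [1992] show that a finite-state verifier can use two provers as reliable storage. It is implicit in their work that a fixed two-agent environment can demand unbounded memory. Their verifier handles the stored symbols itself, a constant number of bits per step. Bernshteyn [2018] uses expansion in finite special linear groups to show that partitions of a product of two group actions cannot always be imitated by step functions with few steps. This can be read as a game with two observations in which memory must grow as a small power of $N$. Aharonov et al. [2014] use quantum expanders to force arbitrarily high entanglement across a link of constant size. We borrow from the last two papers the idea of applying the same hidden expander move on both sides of a cut. What is new here is the exact rate $\log_N K$ at all horizons, the loss of nearly all reward beyond that point, and the optimal exponent with two states.

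Our expander is a function-field version of those of Margulis [1973] and Gabber and Galil [1981]. Its analysis follows the Fourier and ping-pong method used for relative property (T) [Shalom, 1999; Kassabov, 2007]. We also use the second-moment bound for inner products [Chor and Goldreich, 1988] and a Gilbert–Varshamov counting argument. All of these are proved below in the form needed. The only result used without proof, apart from Hoeffding's inequality, is a theorem of Greenwell and Lovász [1974], stated in Section 6.

## 3 Solving Decentralized POMDPs with Bounded Memory

We use the model of Seuken and Zilberstein [2007b] with two agents.

**Definition 1 (DEC-POMDP)** A DEC-POMDP has a finite state set $S$, an initial state distribution, finite action sets $A_1,A_2$, finite observation sets $\Omega_1,\Omega_2$, and tables $P,O,R$ that do not depend on time. At each step $\tau=1,\dots,T$, each agent chooses an action based on its own $\tau-1$ earlier observations. If the state is $s$ and the joint action is $\vec a$, the team earns $R(s,\vec a)$. A joint observation is then drawn from $O(\cdot|\vec a,s)$ and, independently, the next state is drawn from $P(\cdot|s,\vec a)$.

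A policy for one agent is a *policy tree*, with actions at the nodes and observations on the arcs. The root has depth 0. We write $V(\delta)$ for the expected total reward of a joint policy $\delta$, and $V^*$ for its maximum.

**Definition 2 (Width)** A policy tree has width at most $K$ if, for every $\tau$, at most $K$ distinct subtrees are rooted at depth $\tau$. The best value of a joint policy whose trees both have width at most $K$ is denoted by $V_K$.

MBDP and improved MBDP return trees of width at most $maxTrees$, whatever heuristics and backups they use. So any complete error bound for them is also a bound on $V^*-V_K$. A controller with $K$ nodes unrolls into a tree of width at most $K$, even if its rules change over time. Randomized controllers, with private or shared coins, are mixtures of these and cannot exceed $V_K$.

**Definition 3 (Worst-Case Error)** Let $\mathrm{Err}_d(N,T,K)$ be the supremum of $V^*-V_K$ over all DEC-POMDPs with horizon $T$, rewards in $[0,1]$, at most $d$ states, and at most $d$ actions and $N$ observations per agent.

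## 4 The Hidden-Frame Problem

### 4.1 Motivation for the Construction

We want an environment that rewards the agents only if they remember almost everything they have seen. It cannot check their memory directly, because its own state holds only a constant number of bits. It can, however, compare the agents with each other.

We show both agents the same random data in two different coordinate frames. The change of frame is hidden and comes from a set of constant size. Each agent is asked for a bilinear function of its data. The two correct answers depend on the whole history, but their difference depends only on the frame and a few recent digits. The environment can check this difference. Because the changes of frame form an expander, the agents can get the difference right often only if each answer is correlated with the bilinear function.

### 4.2 The Test: A Hidden Change of Coordinates

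Fix a prime $p$ and integers $m,k\ge1$ and $l\ge3$. A *stream* is a column vector with two entries in $\mathbb F_p[t]/(t^l)$. We write $[t^n]$ for the coefficient of $t^n$. *Digit* $n$ of a stream is its pair of coefficients of $t^n$.

Draw streams $X=(x_1,\dots,x_m)$ and $Z=(z_1,\dots,z_k)$ uniformly and independently. Independently, draw a uniform *frame* $\theta=(\alpha,\beta,w)$. Here $\alpha,\beta\in\mathbb F_p$, and $w=(w_1,\dots,w_m)$ is a list of streams of degree at most 1. Put

$$U_\alpha=\begin{pmatrix}1&\alpha t\\0&1\end{pmatrix},\qquad L_\beta=\begin{pmatrix}1&0\\\beta t&1\end{pmatrix},\qquad \sigma=U_\alpha L_\beta .$$

The matrix $\sigma$ has determinant 1 and entries of degree at most 2. Agent 1 sees $(X,Z)$. Agent 2 sees

$$X'=\sigma X+w,\qquad Z'=\sigma Z,$$

where $\sigma$ is applied to each stream.

Both agents see a *question* $q=(n,r)$, consisting of a position $0\le n<l$ and a uniform matrix $r\in\mathbb F_p^{m\times k}$ independent of $n$. Define

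$$\Phi_q(X,Z)=\sum_{i,j}r_{ij}\,[t^n]\det(x_i,z_j),\qquad c=\Phi_q(w,Z').$$

The agents answer $a_1,a_2\in\mathbb F_p$, and they *pass the test* if $a_2-a_1=c$. Since $\det\sigma=1$,

$$\Phi_q(X',Z')-\Phi_q(X,Z)=c. \tag{1}$$

So they always pass if each evaluates $\Phi_q$ on its own streams.

### 4.3 The DEC-POMDP

Take $k=p$, $m=p^2$ and a block length $b\ge3$. Let the streams be infinite power series with independent uniform digits. The frame is drawn once.

Observation $\tau$ shows each agent digits $(\tau-1)b,\dots,\tau b-1$ of all its streams. It also shows a fresh question $q_\tau=(n_\tau,r_\tau)$, where $n_\tau$ is uniform in this block and is communicated modulo $b$. Let $c_\tau=\Phi_{q_\tau}(w,Z')$ and $c_0=0$. Actions are elements of $\mathbb F_p$. The reward at step $\tau+1$ is 1 if $a_2-a_1=c_\tau$, and 0 otherwise. Each agent has

$$N_b=b\,p^{\,mk+2b(m+k)}$$

possible observations. By (1), $V^*=T$ for every horizon $T$.

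We check that the number of states is independent of $b$ and $T$. Let the *register* $e_\tau$ contain:

- the frame $\theta$ and the value $c_\tau$;
- a bit that says whether $\tau=0$;
- digits $\tau b-3,\tau b-2,\tau b-1$ of $X$ and $Z$, where digits of negative index are zero.

Digit $n$ of $(X',Z')$ is computed from $\theta$ and digits $n-2,\dots,n$ of $(X,Z)$, with $w$ entering only in the first block. The value $c_\tau$ is computed from $\theta$, $r_\tau$ and digits $n_\tau-3,\dots,n_\tau$ of $Z$. Hence $e_\tau$ and joint observation $\tau$ are a fixed function of $e_{\tau-1}$ and fresh randomness.

It follows that the registers form a time-homogeneous Markov chain. Given this chain, the joint observations are independent, and the law of the $\tau$-th depends only on $(e_{\tau-1},e_\tau)$. We take this pair as the state at step $\tau$. It contains $c_{\tau-1}$, which is all that the reward requires. We obtain a DEC-POMDP whose number of states depends only on $p$. Its transitions and observations do not depend on the actions.

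## 5 Theoretical Analysis

We first bound the probability of passing a single test, and then sum over time. Throughout, $\omega=e^{2\pi\mathrm i/p}$.

### 5.1 Soundness of the Test

The first lemma is the expansion property of the frames.

**Lemma 1.** *If $F$ and $G$ are complex functions with $|F|,|G|\le1$, then*

$$\Big|E\big[\overline{F(X,Z)}\,G(X',Z')\big]\Big|\le E\big|E[F(X,Z)\mid Z]\big|+\frac2{\sqrt p}.$$

**Proof:** Write $G=G_0+G_1$, where $G_0(Z)=E_XG(X,Z)$. Since $X$ is independent of $(Z,\theta)$, the contribution of $G_0$ is at most $E|E[F\mid Z]|$. Let

$$H(X,Z)=E_\theta\,G_1(\sigma X+w,\sigma Z).$$

As $\|G_1\|_2\le1$, it suffices by Cauchy–Schwarz to prove $\|H\|_2\le(2/\sqrt p)\|G_1\|_2$.

*Fourier expansion.* Let $\Xi$ be the set of nonzero tuples $\xi=(\xi_1,\dots,\xi_m)$ with $\xi_i\in\mathbb F_p[t,t^{-1}]^2$. The tuples whose exponents lie in $[-l,-1]$ index the nontrivial characters

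$$\psi_\xi(X)=\omega^{[t^{-1}]\sum_i\xi_i^{\top}x_i}.$$

Expand $G_1(X,Z)=\sum_\xi\widehat G(\xi,Z)\psi_\xi(X)$. The average $E_w\psi_\xi(w)$ is 1 if the exponents of $\xi$ lie in $[-l,-3]$, and 0 otherwise. Let $g(\xi,Z)=\widehat G(\xi,Z)$ for tuples of the first kind, and let $g=0$ on the rest of $\Xi$.

For a tuple of the first kind, $\sigma^\top\xi$ is nonzero, its exponents lie in $[-l,-1]$, and $\psi_\xi(\sigma X)=\psi_{\sigma^\top\xi}(X)$. So $H$ involves only nontrivial characters, and the coefficient of $\psi_\xi$ is

$$h(\xi,Z)=E_\sigma\,g(\sigma^{-\top}\xi,\sigma Z).$$

By Parseval's identity, it remains to show $\|h\|\le(2/\sqrt p)\|g\|$ in the space $\ell^2$ over pairs $v=(\xi,Z)$ with $\xi\in\Xi$.

*Two projections.* The group $SL_2(\mathbb F_p[t])$ acts on these pairs by $\sigma v=(\sigma^{-\top}\xi,\sigma Z)$. The matrices $U_\alpha$ form a finite subgroup, and so do the $L_\beta$. Therefore

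$$(\Pi_Uf)(v)=E_\alpha f(U_\alpha v),\qquad(\Pi_Lf)(v)=E_\beta f(L_\beta v)$$

are orthogonal projections, and $h=\Pi_L\Pi_Ug$.

Let $\xi^{(1)}$ and $\xi^{(2)}$ be the lists of first and second entries of the $\xi_i$. The degree of a list is the largest exponent in it, or $-\infty$ for the zero list. The two subgroups act by

$$U_\alpha:\ \xi\mapsto(\xi^{(1)},\ \xi^{(2)}-\alpha t\,\xi^{(1)}),\qquad L_\beta:\ \xi\mapsto(\xi^{(1)}-\beta t\,\xi^{(2)},\ \xi^{(2)}).$$

Let $D$ be the set of pairs with $\deg\xi^{(2)}\le\deg\xi^{(1)}$. For each $v$, at most one $\alpha$ has $U_\alpha v\in D$. Indeed, if $\xi^{(1)}=0$ there is none. If $\xi^{(1)}\neq0$, subtracting the results for two such values would give $\deg(t\xi^{(1)})\le\deg\xi^{(1)}$. In the same way, at most one $\beta$ has $L_\beta v\notin D$.

If $f$ is invariant under all $U_\alpha$, then

$$\|1_Df\|^2=\sum_v|f(v)|^2\Pr_\alpha[U_\alpha v\in D]\le\|f\|^2/p.$$

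Thus $\|1_D\Pi_U\|\le p^{-1/2}$. Likewise $\|\Pi_L1_{D^c}\|=\|1_{D^c}\Pi_L\|\le p^{-1/2}$. Finally,

$$\|\Pi_L\Pi_U\|\le\|\Pi_L1_D\Pi_U\|+\|\Pi_L1_{D^c}\Pi_U\|\le2/\sqrt p.\qquad\square$$

We now limit the memory of agent 1. Let both agents see a list $Q$ of independent questions, independent of $(X,Z,\theta)$, and consider the test for one question $q=(n,r)$ in the list. Fix $l_0\le l$. Write $X=X^-+X^+$, where $X^-$ consists of the digits below $l_0$, and put $W=(X^+,Z,Q)$.

A *summary* $\mu$ is a function of $X^-$, $Z$ and the questions other than $q$ that takes at most $K$ values. With its other arguments fixed, $\mu$ splits the possible values of $X^-$ into classes. Draw $\widetilde X^-$ uniformly from the class of $X^-$, using fresh randomness, and let $\Delta=X^--\widetilde X^-$. Call a position $n$ *silent* if

$$[t^n]\det(\Delta_i,z_j)=0\quad\text{for all }i,j.$$

At a silent position, no question separates the two histories that the summary has confused.

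**Lemma 2.** *We have $\Pr[\Delta=0]\le Kp^{-2ml_0}$. If $a_1$ is a function of $(\mu,W)$ and $a_2$ is any function of $(X',Z',Q)$, then*

$$\Pr[a_2-a_1=c]\le\frac3{\sqrt p}+\sqrt{\Pr[n\text{ is silent}]}.$$

**Proof:** Given $W$, the variable $X^-$ is uniform on $p^{2ml_0}$ values. Each nonempty class contributes exactly $p^{-2ml_0}$ to $\Pr[\Delta=0\mid W]$. This proves the first claim.

For $\lambda\in\mathbb F_p$, put

$$F_\lambda=\omega^{\lambda(a_1-\Phi_q(X,Z))},\qquad G_\lambda=\omega^{\lambda(a_2-\Phi_q(X',Z'))}.$$

By (1), the probability of passing is $\frac1p\sum_\lambda E[\overline{F_\lambda}G_\lambda]$. The term $\lambda=0$ contributes $1/p$. For $\lambda\ne0$, apply Lemma 1 with $Q$ fixed, and then Jensen's inequality:

$$\big|E[\overline{F_\lambda}G_\lambda]\big|\le\frac2{\sqrt p}+E\big|E[F_\lambda\mid Z,Q]\big|\le\frac2{\sqrt p}+\Big(E\big|E[F_\lambda\mid\mu,W]\big|^2\Big)^{1/2}.$$

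Given $(\mu,W)$, the answer $a_1$ is fixed, and $X^-$ and $\widetilde X^-$ are independent with the same law. Since $\Phi_q$ is linear in $X$,

$$E\big|E[F_\lambda\mid\mu,W]\big|^2=E\,\omega^{-\lambda\Phi_q(\Delta,Z)}.$$

The matrix $r$ is uniform and independent of $(\Delta,Z,n)$. Averaging over it turns the right side into $\Pr[n\text{ is silent}]$. □

### 5.2 Error Bound

To bound the total reward we show that silent positions are rare. The reason is that multiplication by the random streams $z_j$ is a good error-correcting code.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a number $d$ with the following property. For every $N\ge d$ there is a DEC-POMDP with at most $d$ states, at most $d$ actions and $N$ observations per agent, and rewards in $\{0,1\}$, such that for all $T,K\ge1$:*

1. *$V^*=T$.*
2. *If the tree of agent 1 in a joint policy $\delta$ has width at most $K$, then*
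$$V(\delta)\le\log_NK+2+\varepsilon T.$$

**Proof:** Fix a prime $p\ge(9/\varepsilon)^2$. Use the problem of Section 4.3 with the largest $b$ for which $N_b\le N$. As $b$ grows, $\log_p(N_{b+1})/(2mb)$ tends to $1+1/p$. We can therefore choose $d$, at least the number of states and actions, so that $N\ge d$ implies $b\ge3$ and

$$\log_pN\le2mb\,(1+2/p). \tag{2}$$

We have already seen that $V^*=T$. For the second claim we may assume $\log_NK<T$. Put

$$\tau_0=\left\lceil\frac{\log_p(pK)}{2mb}\right\rceil .$$

By (2),

$$\tau_0+1\le2+\frac1p+\Big(1+\frac2p\Big)\log_NK\le\log_NK+2+\frac{3T}p. \tag{3}$$

The first $\tau_0+1$ steps earn at most $\tau_0+1$. If there are no further steps, we are done. Otherwise let $l=Tb$ and $l_0=\tau_0b$, and reduce all streams modulo $t^l$.

*The summary.* Let $\mu$ be the subtree that agent 1 reaches after $\tau_0$ observations. It takes at most $K$ values and is a function of $X^-$, $Z$ and $q_1,\dots,q_{\tau_0}$. Every later action of agent 1 is a function of $\mu$ and the later observations, and hence of $(\mu,W)$. So Lemma 2 applies to each question $q_\tau$ with $\tau_0<\tau<T$, with the same $\Delta$ for all of them. The choice of $\tau_0$ gives $\Pr[\Delta=0]\le1/p$.

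*Silent positions.* Fix a nonzero stream $y$ of degree less than $l_0$, and let $\nu$ be the index of its first nonzero digit. For $n\ge l_0$, the value $[t^n]\det(y,z_j)$ is a nonzero linear form in digit $n-\nu$ of $z_j$, plus terms in earlier digits of $z_j$. So these values, for $l_0\le n<l$ and $j\le k$, are independent and uniform.

Call $Z$ *bad* if, for some such $y$, there are $\lceil4l/k\rceil$ positions in $[l_0,l)$ at which all $k$ values vanish. A union bound over $y$ and the set of positions gives

$$\Pr[Z\text{ is bad}]\le p^{2l}\cdot2^l\cdot p^{-4l}\le1/p.$$

Let $\Lambda$ be the number of silent positions in $[l_0,l)$. If $Z$ is not bad and $\Delta\ne0$, we may take $y$ to be a nonzero $\Delta_i$, and so $\Lambda<4l/k=4l/p$. In all cases $\Lambda\le l$. Hence $E\Lambda\le6l/p$. For $\tau>\tau_0$, the position $n_\tau$ is uniform in its block and independent of $(\Delta,Z)$. Therefore

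$$\sum_{\tau_0<\tau<T}\Pr[n_\tau\text{ is silent}]\le\frac{E\Lambda}b\le\frac{6T}p.$$

*Summing the rewards.* By Lemma 2 and Cauchy–Schwarz, the steps after step $\tau_0+1$ earn at most

$$\frac{3T}{\sqrt p}+\sqrt{T\cdot\frac{6T}p}\le\frac{6T}{\sqrt p}.$$

Together with (3), this gives $V(\delta)\le\log_NK+2+9T/\sqrt p$. □

The theorem places no restriction on agent 2. It is already informative at horizon 3, where a policy with $N^{0.9}$ trees per level loses at least $0.1-3\varepsilon$. If the agents could pool their observations, the same problem would be a POMDP with at most $d$ states, and a number of trees polynomial in $T$ and independent of $N$ would be near-optimal.

### 5.3 Convergence

We can now say how fast the worst-case error decreases as $maxTrees$ grows. Write $x_+=\max(x,0)$.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is a number $d$ such that, for all $N\ge2$ and $T,K\ge1$,*

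$$(T-\log_NK)_+-\varepsilon T-d\ \le\ \mathrm{Err}_d(N,T,K)\ \le\ (T-\log_NK)_+ .$$

*For $N\ge d$, the term $-d$ can be replaced by $-2$.*

**Proof:** For the upper bound, let $j=\lfloor\log_NK\rfloor$. Follow an optimal joint policy for $j+1$ steps and then repeat a fixed action. There are at most $N^j\le K$ subtrees at each depth up to $j$, and only one at each greater depth. The loss is at most $(T-j-1)_+$.

Let $d_0$ be the constant of Theorem 1. That theorem gives the lower bound for $N\ge d_0$. For $2\le N<d_0$, let $j$ now be the least integer with $N^j\ge d_0$, so that $N^j<d_0^2$. Take the problem of Theorem 1 for $N^j$ observations and stretch each step into $j$ steps. The joint observation is stored in the state, and each agent's part is spelled out to it in $j$ letters. The reward for the actions in the first of the $j$ steps is stored and paid in each of them. The other actions are ignored.

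The number of states is still bounded in terms of $\varepsilon$, and $V^*=T$. A tree of width $K$ for the stretched problem induces a tree of width at most $K$ for the original problem with horizon $\lceil T/j\rceil$. Hence

$$V_K\le j\big(\log_{N^j}K+2+\varepsilon\lceil T/j\rceil\big)\le\log_NK+3j+\varepsilon T.$$

Since $j\le d_0$, a large enough $d$ covers all cases. □

The problems in this proof do not depend on $T$. Letting $T$ grow with $K$ fixed, and taking $N=2$, gives an infinite-horizon statement.

**Corollary 2.** *For every $\varepsilon>0$ there is a DEC-POMDP with two observations per agent in which some joint policy earns 1 at every step, while every pair of finite-state controllers has long-run average expected reward at most $\varepsilon$.*

## 6 Compressing the Observation Set

Improved MBDP was designed to cope with large observation sets. In this section we fix the horizon and ask whether the agents can merge their observations into few classes.

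### 6.1 Independent Sensors

Sensors are *independent* if $O(o_1,o_2|\vec a,s)=O_1(o_1|\vec a,s)\,O_2(o_2|\vec a,s)$, as in the multi-agent tiger problem. In this case it is safe to merge observations with similar likelihoods. The argument is a standard one from the comparison of experiments [Le Cam, 1964]. We include it to show which assumption the lower bounds exploit.

**Proposition 1.** *Suppose the sensors are independent and rewards lie in $[0,1]$. Let $J=|S||A_1||A_2|$ and $\varepsilon>0$. Each $\Omega_i$ can be split into at most $(1+JT/\varepsilon)^J$ classes so that some joint policy that sees only the classes loses at most $\varepsilon T$. In particular, the width needed does not depend on $N$.*

**Proof:** Put $\eta=\varepsilon/(JT)$ and $\nu_i(o)=\sum_{s,\vec a}O_i(o|\vec a,s)$. Discard observations with $\nu_i(o)=0$. Group the others by the $J$ integers $\lfloor O_i(o|\vec a,s)/(\eta\,\nu_i(o))\rfloor$. On seeing a class, agent $i$ privately draws a member of it with probability proportional to $\nu_i$, and gives this substitute to its part of an optimal joint policy.

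Given $(s,\vec a)$, the substitute equals $o$ with probability $\nu_i(o)$ times a weighted average of $O_i(\cdot|\vec a,s)/\nu_i(\cdot)$ over the class of $o$. This differs from $O_i(o|\vec a,s)$ by at most $\eta\,\nu_i(o)$. Since $\nu_i$ has total mass $J$, the total variation distance is at most $\eta J/2$.

The true observations and the substitutes both have product laws, so their joint laws are within $\eta J$. The two processes can therefore be coupled to agree for $T$ steps except with probability $\eta JT=\varepsilon$. Fixing the private coins at their best values gives a deterministic policy. □

### 6.2 Correlated Sensors with Two States

Without independence, compression fails on the smallest state space that can hide anything. The problem below has the form of the tiger problem. One hidden bit never changes, observations are independent over time given that bit, and each agent either listens or commits.

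**Theorem 2.** *For every $T\ge3$ there are constants $C$ and $\varepsilon_0>0$ such that the following holds for all large $N$. There is a DEC-POMDP with two states, at most $C$ actions and $N$ observations per agent, and rewards in $[0,1]$, in which*

$$V(\delta)\le V^*-\varepsilon_0$$

*whenever the tree of agent 1 has at most $N^{T-2}/C$ distinct subtrees at depth $T-2$.*

Every tree of agent 1 has width at most $\max(N^{T-2},|A_1|)$, so the order $N^{T-2}$ is exact. Moreover, if each node merges the observations into at most $maxObs$ classes, there are at most $maxObs^{T-2}$ distinct subtrees at depth $T-2$. A loss below $\varepsilon_0$ thus requires $maxObs=\Omega(N)$, even if the classes are chosen separately at every node.

Two states cannot hold the frame. We let the sensor choose a fresh frame at every step and give the agents secret shares of it. They return the shares at the end, and the test counts only if the frames happen to agree. The hidden bit serves to detect forged shares. The shares come from the following table.

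**Lemma 3.** *Let $\Gamma$ be a finite set and $\eta>0$. For some $M\ge3$ there is an $M\times M$ table whose entries consist of a label in $\Gamma$ and a color in $\{0,1\}$, such that for every $\gamma\in\Gamma$:*

*(a) For any distinct rows $u,u'$, some column has entry $(\gamma,0)$ in row $u$ and entry $(\gamma,1)$ in row $u'$. The same holds with rows and columns exchanged.*

*(b) If $\pi,\pi'$ are permutations such that $(\pi u,\pi'v)$ has the color of $(u,v)$ for every cell $(u,v)$ with label $\gamma$, then both are the identity.*

*(c) For each color $s$, a uniform cell with entry $(\gamma,s)$ lies in any given rectangle $I\times I'$ with probability within $\eta$ of $|I||I'|/M^2$.*

**Proof:** Choose the entries independently and uniformly, and put $\rho=1/(2|\Gamma|)$. We show that each property fails with probability tending to 0 as $M$ grows.

Property (a) fails with probability at most $2|\Gamma|M^2(1-\rho^2)^M$.

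For (b), suppose that $\pi$ and $\pi'$ move $j\ge1$ indices in total. There are at most $(2M^2)^j$ such pairs. The induced permutation moves at least $jM/2$ cells, so its cycles contain at least $jM/6$ disjoint pairs consisting of a cell and its image. Independently and with probability $\rho$, such a pair has label $\gamma$ on its first cell and two different colors. Thus (b) fails with probability at most $|\Gamma|\sum_{j\ge1}\big(2M^2(1-\rho)^{M/6}\big)^j$.

For (c), use Hoeffding's inequality. Except with probability $4|\Gamma|\,4^Me^{-2M^{3/2}}$, every entry occurs $\rho|I||I'|\pm M^{7/4}$ times in every rectangle, including the whole table. This implies (c) for large $M$. □

**The problem.** Use the test of Section 4.2 with $p=149$, $m=T-2$, $k=1$ and question position $n=l-1$. Let $\Gamma$ be the set of triples $(i,\theta,c)$, where $i\in\{1,\dots,m+1\}$ is a *type*, $\theta$ is a frame and $c\in\mathbb F_p$. Take the table of Lemma 3 with $\eta=1/(4p(m+1))$. Neither $\Gamma$ nor $M$ depends on $l$.

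The state $s$ is a uniform bit that never changes. At each step, the sensor proceeds as follows.

1. It draws a uniform type $i$, which both agents see, and a fresh hidden frame $\theta$.
2. It sends a *payload*. If $i\le m$, agent 1 gets a uniform stream $x$, agent 2 gets $\sigma x+w_i$, and we set $c=0$. If $i=m+1$, agent 1 gets a uniform stream $z$, agent 2 gets $\sigma z$, both get a question $q$, and we set $c=\Phi_q(w,\sigma z)$.
3. It draws a uniform cell $(u,v)$ with label $(i,\theta,c)$ and color $s$. Agent 1 gets the *share* $u$, and agent 2 gets the share $v$.

A list of $m+1$ labels is *complete* if its types are $1,\dots,m+1$ in this order and its frames are all equal.

An agent may *listen*, or it may *commit* to an answer in $\mathbb F_p$ together with a list of $m+1$ shares. If both commit, their lists specify $m+1$ cells. With $B=2M^{2(m+1)}$, the reward is:

- $-B$, the *penalty*, if exactly one agent commits, or if both commit and a specified cell does not have color $s$;
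- $1$ if both commit without penalty, the specified labels form a complete list, and $a_2-a_1$ equals the value $c$ in its last label;
- $0$ otherwise.

We rescale the rewards to $[0,1]$ at the end. To rule out forged shares we need the following result, in which $[M]=\{1,\dots,M\}$.

**Fact** [Greenwell and Lovász, 1974]. *Let $M\ge3$ and $\tau\ge1$. Suppose that $f:[M]^\tau\to[M]$ satisfies $f(\mathbf u)\ne f(\mathbf u')$ whenever $\mathbf u$ and $\mathbf u'$ differ in every coordinate. Then $f(\mathbf u)=\pi(u_i)$ for some index $i$ and some permutation $\pi$.*

Given labels $\gamma_1,\dots,\gamma_\tau$, call $(s,\mathbf u,\mathbf v)$ *possible* if each cell $(u_i,v_i)$ has entry $(\gamma_i,s)$.

**Lemma 4.** *Fix $\tau\ge0$ labels. Suppose that the two actions are functions of $\mathbf u$ and of $\mathbf v$ respectively, and that no possible triple is penalized. Then either both agents always listen, or both always commit and every specified cell is one of the cells $(u_i,v_i)$.*

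**Proof:** If $\tau=0$, the actions are constant and both states are possible, so both agents must listen. Let $\tau\ge1$. If $\mathbf u$ and $\mathbf u'$ differ in every coordinate, property (a) gives a $\mathbf v$ such that $(0,\mathbf u,\mathbf v)$ and $(1,\mathbf u',\mathbf v)$ are possible. So agent 1 commits at $\mathbf u$ exactly when it commits at $\mathbf u'$. As $M\ge3$, any two tuples both differ everywhere from some third tuple. Hence agent 1 always commits or never does. By (a), every $\mathbf v$ occurs in a possible triple, so agent 2 does the same.

Suppose they commit, and let $(f(\mathbf u),g(\mathbf v))$ be the cell at one fixed place in their lists. For $\mathbf u,\mathbf u',\mathbf v$ as above, the cells $(f(\mathbf u),g(\mathbf v))$ and $(f(\mathbf u'),g(\mathbf v))$ have different colors. So $f(\mathbf u)\ne f(\mathbf u')$, and the Fact gives $f(\mathbf u)=\pi(u_i)$. By symmetry, $g(\mathbf v)=\pi'(v_j)$.

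By (a), every row and every column contains every entry. If $i\ne j$, any fixed values of $u_i$ and $v_j$ therefore extend to a possible triple for each state. One specified cell would then have both colors. So $i=j$. Every cell with label $\gamma_i$ occurs as $(u_i,v_i)$ in a possible triple, and (b) shows that $\pi$ and $\pi'$ are the identity. □

**Proof of Theorem 2:** Before the last action the agents receive $T-1=m+1$ observations. Let $\mathcal E$ be the event that their labels form a complete list. Let $\mathcal E'\supseteq\mathcal E$ be the event that they do so after reordering. On $\mathcal E'$, write $c$ for the value in the label of type $m+1$. The probability $\kappa=\Pr[\mathcal E]$ is positive and depends only on $T$.

*Reduction to the test.* Fix a joint policy and a step $\tau+1\le T$. Condition on the labels and payloads of the first $\tau$ observations. These are independent of $s$, so every possible triple has conditional probability at least $1/(2M^{2\tau})\ge1/B$. If some possible triple is penalized, the conditional expected reward is at most 0. Otherwise Lemma 4 applies, and any specified labels are among the true ones. A positive reward then requires $\tau=m+1$, the event $\mathcal E'$, and $a_2-a_1=c$.

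Let $a_1,a_2$ now denote the answers at the last step, where a listening agent is counted as answering 0. We have shown that

$$V(\delta)\le\Pr[\mathcal E'\text{ and }a_2-a_1=c].$$

The value $\Pr[\mathcal E']$ is attainable. The agents listen until the last step, and they commit exactly when all types seen are distinct. They report their true shares in order of type, and each answers $\Phi_q$ of its own streams. This is never penalized, and by (1) it earns 1 on $\mathcal E'$. Therefore

$$V^*-V(\delta)\ge\kappa\,\Pr[a_2-a_1\ne c\mid\mathcal E]. \tag{4}$$

*Removing the shares.* Given $\mathcal E$, the payloads and $c$ are distributed as in the test. Condition further on the state, labels and payloads. The $m+1$ cells are then independent. Replace them one at a time by uniform cells of the whole table. With the other cells fixed, the event $a_2-a_1=c$ is a disjoint union of $p$ rectangles in the cell being replaced. By (c), all replacements together change its probability by at most $(m+1)p\eta=1/4$. The shares are now independent of everything else, and we fix them at values that maximize the probability of passing.

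*Applying Lemma 2.* Let $\mu$ be the subtree that agent 1 reaches after $m$ observations, and suppose it takes at most $p^{2ml}/32$ values. Apply Lemma 2 with $l_0=l$. Here $\mu$ is a function of $X$ alone, so $\Delta$ is independent of $z$. For a nonzero stream $y$, the value $[t^{l-1}]\det(y,z)$ is a nonzero linear form in $z$. So position $l-1$ is silent with probability at most $1/32+1/p\le1/16$. The test is passed with probability at most $3/\sqrt{149}+1/4\le1/2$. With the true shares this probability is at most $3/4$, and (4) gives a loss of at least $\kappa/4$.

*Parameters.* After rescaling the rewards, the loss is at least $\varepsilon_0=\kappa/(4(B+1))$. Each agent has $1+pM^{m+1}$ actions and at most $C_0p^{2l}$ observations, where $C_0=M(m+1)p^m$. For large $N$, take the largest $l$ with $C_0p^{2l}\le N$. Then $p^{2ml}\ge(N/(C_0p^2))^m$. The theorem follows with $C=\max\{32(C_0p^2)^m,\ 1+pM^{m+1}\}$. □

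## 7 Conclusion

We have determined the worst-case cost of a memory bound in DEC-POMDPs, up to an arbitrarily small loss per step and an additive constant. Once the state and action sets exceed a constant size, $K$ trees per level guarantee about $\log_NK$ good steps and essentially nothing more. No general error bound for MBDP can improve on this. Denser belief sampling, better heuristics and exact backups do not help, because no good policy of the permitted size exists. An on-line bound may be much smaller on particular problems, but on ours it too must report this loss. We have also shown that correlated sensors make the observation set incompressible, up to a constant factor, even when the belief space is a line segment.

These are worst-case results, and they do not conflict with the good performance of MBDP on benchmarks. The constant $d$ in Theorem 1 is large, and the loss in Theorem 2 is small and depends on the horizon. It would be useful to know the smallest number of states that produces a given loss. Our construction also relies on exact algebraic relations between the agents' observations. Whether the rate $\log_NK$ remains tight when each observation is corrupted independently with a small constant probability is an open question.
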